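\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newcommand{\E}{\mathrm{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\la}{\lambda}
\newcommand{\bP}{\mathbf{P}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\title{A Short Proof of Stability for\\ Threshold Poisson Autoregression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the stability theorem of Wang, Liu, Yao, Davis and Li for the self-excited threshold Poisson autoregression. The theorem says that the intensity process has a unique invariant probability measure, that all moments of this measure are finite, and that a strong law of large numbers holds from every initial value. The proof rests on one observation: the law of the whole count sequence started from a given intensity is at most a constant times its law started from any larger intensity. This inequality and Birkhoff's ergodic theorem give uniqueness and the strong law in a single step. No coupling, equicontinuity, reachable state or return time is used.
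\end{abstract}

\section{Introduction}

Time series of counts are often modeled as conditionally Poisson, with an intensity that is updated from its own last value and the last observation; see \citet{Ferland2006} and \citet{Fokianos2009}. In the self-excited threshold Poisson autoregression (SETPAR) of \citet{Wang2014}, the coefficients of the update switch when the last observation exceeds a threshold. The main probabilistic result of that paper, on which its likelihood theory is built, is a stability theorem for the intensity process (Theorem 2.3 in the arXiv version). Two features make it nontrivial. The intensity moves in a countable set that depends on its initial value, so the theory of irreducible chains is not available. Also, the update need not be a contraction in the observation, so the argument of \citet{Neumann2011} does not apply.

Three approaches to uniqueness have been used for such models. \citet{Wang2014} show that the intensity is an e-chain with a reachable state. They then appeal to e-chain theory \citep{MeynTweedie1993} for uniqueness, and to a stability criterion of \citet{Duflo1997} for the strong law. \citet{Woodard2011} and \citet{Douc2013} combine a reachable state with the asymptotic strong Feller property, which the latter authors verify by a coupling. \citet{DoukhanNeumann2019} run a maximal coupling of two copies of the process, attempt coalescence at a sequence of stopping times, and control these times by a drift condition. Their method covers a larger class of models, gives a mixing rate, and was extended to random environments by \citet{DNT2020}.

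The proof given here replaces these arguments by the inequality
\begin{equation}\label{eq:intro}
 Q_x\le e^{(z-x)/(1-\bar a)}\,Q_z,\qquad 0\le x\le z,
\end{equation}
where $Q_x$ is the law of the count sequence when the initial intensity is $x$, and $\bar a<1$ is the larger coefficient of the lagged intensity. It is obtained by comparing two products of Poisson probabilities factor by factor. By \eqref{eq:intro}, an almost sure limit of time averages passes from a starting point to every smaller one. The ergodic theorem supplies such limits at almost every starting point. They all agree, because all these points lie above $0$. They hold everywhere, because these points are unbounded. Apart from the existence of an invariant measure, which is a routine averaging argument, this is the whole proof.

The ingredients have precedents. Moving the ergodic theorem between starting points by absolute continuity is the method of \citet{Elton1987} for iterated maps with place-dependent probabilities. \citet[Theorem 1.1]{HMS2011} use the same principle to prove uniqueness, and \citet{OliveiraSouza2026} obtain uniqueness and the strong law together by Elton's method. Elton assumes finitely many maps with probabilities bounded away from zero. Oliveira and Souza assume a compact index set, and a modulus of continuity for the log-probabilities that is uniform in the index. Neither assumption holds here, since the Poisson log-likelihood ratio is unbounded in the count. It is bounded on one side, however, and the point of this paper is that one side is enough. The one-step form of \eqref{eq:intro} is implicit in the coupling of \citet[Lemma 13]{Douc2013}. The reciprocal of its constant appears in \citet[Eq (2.6)]{DoukhanNeumann2019}, as a lower bound on the probability that two copies produce the same counts forever. A bound of that kind says only that two laws overlap, which is why repeated attempts are needed there. Inequality \eqref{eq:intro} transfers events of probability one at once.

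Section~\ref{sec:model} defines the model and states the theorem. Section~\ref{sec:est} records a consequence for estimation, and Section~\ref{sec:disc} discusses extensions and limitations. The proofs are in the Appendix.

\section{The model and its properties}\label{sec:model}

Write $\N=\{0,1,\dots\}$ and $p(y\mid x)=e^{-x}x^y/y!$ for $x\ge0$ and $y\in\N$, with $0^0=1$.

\begin{definition}\label{def:model}
Let $r\in\N$ and $d_i,a_i,b_i>0$ for $i=1,2$, and put
\[
 f(x,y)=\begin{cases} d_1+a_1x+b_1y,& y\le r,\\ d_2+a_2x+b_2y,& y>r.\end{cases}
\]
The SETPAR process with initial intensity $\la_0\ge0$ is given by
\begin{equation}\label{eq:model}
 \Pr(Y_t=y\mid\mathcal F_{t-1})=p(y\mid\la_t),\qquad \la_{t+1}=f(\la_t,Y_t),\qquad t\ge0,
\end{equation}
where $\mathcal F_{t-1}=\sigma(\la_0,Y_0,\dots,Y_{t-1})$.
\end{definition}

The intensity $\{\la_t\}$ is a Markov chain on $[0,\infty)$. Including the state $0$ is only a convenience, since $\la_t\ge\min\{d_1,d_2\}>0$ for $t\ge1$. As in \citet{Wang2014}, stability is meant in the sense of \citet{Duflo1997}.

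\begin{definition}
A Markov chain $\{X_t\}$ on a metric space is stable if there is a probability measure $\mu$ such that, under every initial distribution, the empirical measures $n^{-1}\sum_{t=1}^n\delta_{X_t}$ converge weakly to $\mu$ almost surely.
\end{definition}

\begin{theorem}[\citealp{Wang2014}]\label{thm:stable}
Suppose that $a_1<1$ and $a_2+b_2<1$.
\begin{enumerate}
\item The chain $\{\la_t\}$ is stable. It has exactly one invariant probability measure $\mu$, and all moments of $\mu$ are finite.
\item Let $\phi$ be a Borel function that is continuous $\mu$-almost everywhere and satisfies $|\phi(\la)|\le c(1+\la^k)$ for some $c,k\ge0$. Then, from every initial value $\la_0$,
\[
 \frac1n\sum_{t=1}^n\phi(\la_t)\to\mu(\phi)\quad a.s.
\]
\end{enumerate}
\end{theorem}

The same argument gives the corresponding statement for the joint process, which is Corollary 2.4 of \citet{Wang2014}.

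\begin{corollary}\label{cor:joint}
Under the conditions of Theorem~\ref{thm:stable}, the chain $\{(\la_t,Y_t)\}$ is stable, with limit $\pi(d\la,\{y\})=\mu(d\la)\,p(y\mid\la)$. All moments of $\pi$ are finite, and the strong law holds for Borel functions of $(\la_t,Y_t)$ that are continuous $\pi$-almost everywhere and have polynomial growth.
\end{corollary}

\begin{remark}
The proof shows slightly more than is stated. There is an $s>0$ with $\int e^{s\la}\mu(d\la)<\infty$, the growth condition can be relaxed to $|\phi(\la)|\le ce^{s\la/2}$, and one null set serves for all $\phi$.
\end{remark}

\section{A consequence for parameter estimation}\label{sec:est}

Asymptotic theory is usually developed for stationary data. The law of the stationary count sequence is $Q_\mu=\int Q_z\,\mu(dz)$, and it dominates the law from any fixed initial intensity.

\begin{corollary}\label{cor:transfer}
Under the conditions of Theorem~\ref{thm:stable}, for each $x\ge0$ there is a finite constant $K_x$ such that $Q_x\le K_xQ_\mu$.
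\end{corollary}

Hence any estimator computed from the counts that is strongly or weakly consistent for stationary data remains so for data generated from an arbitrary initial intensity. This applies in particular to the maximum likelihood estimator of \citet{Wang2014}, whose asymptotic theory is not reproved here.

\section{Discussion}\label{sec:disc}

The proof extends directly to several thresholds, provided that $a_i<1$ in every regime and $a_i+b_i<1$ in the top regime. The only change is that Eq~\eqref{eq:drift} below has one term for each regime.

Theorem~\ref{thm:stable} also holds when $b_2=0$, the value that \citet{Wang2014} fit to earthquake counts. Positivity of $b_2$ is used only to show that $\mu$ has unbounded support, and without it the proof still gives the key limit, Eq~\eqref{eq:claim}, for $x=0$. In the notation of the Appendix, the set $A$ of count sequences along which that limit holds does not depend on $x$, and is therefore shift invariant. By Eq~\eqref{eq:intro},
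\[
 Q_x(A\mid Y_0,\dots,Y_{t-1})=Q_{\la_t^x}(A)\ge e^{-\la_t^x/(1-\bar a)}.
\]
The left side tends to $1_A$ almost surely, and $\la_t^x$ is bounded when $b_2=0$. Thus $Q_x(A)=1$ for every $x$, and the rest of the proof is unchanged.

The argument gives no rate of convergence. It also uses the form of the Poisson probabilities and the monotonicity of $f(x,y)$ in $x$. For mixing rates, or for updates that are not monotone in the intensity, see \citet{DoukhanNeumann2019}.

\section{Appendix}

Throughout, $a_1<1$, $a_2+b_2<1$ and $\bar a=\max\{a_1,a_2\}$. The transition kernel of $\{\la_t\}$ is $\bP$. Expectations for $\la_0=x$ and for $\la_0\sim\mu$ are written $\E_x$ and $\E_\mu$.

We use the following textbook facts; see \citet{Kallenberg2002}. The averages of an integrable stationary sequence converge almost surely to a limit with the same mean (Birkhoff). If $L$ is integrable and $\sigma(\bigcup_t\mathcal F_t)$-measurable, then $\E(L\mid\mathcal F_t)\to L$ almost surely and in $L_1$ (L\'evy). A tight sequence of laws has a weakly convergent subsequence (Prokhorov). A law on $[0,\infty)^d$ is determined by its Laplace transform, and pointwise convergence of Laplace transforms to that of a law implies weak convergence. Finally, the mapping theorem and uniform integrability give
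\begin{equation}\label{eq:ui}
 \nu_n(\phi)\to\nu(\phi)
\end{equation}
whenever the laws $\nu_n$ converge weakly to $\nu$, the function $\phi$ is continuous $\nu$-almost everywhere, and $\sup_n\nu_n(\phi^2)<\infty$.

\subsection{Proof of Theorem~\ref{thm:stable}}

Regard $Y_0,Y_1,\dots$ as the coordinates on $\N^{\N}$, and define on this space
\[
 \la_0^x=x,\qquad \la_{t+1}^x=f(\la_t^x,Y_t).
\]
Thus one count sequence drives the recursion from all initial values. Under $Q_x$, the process $\{(\la_t^x,Y_t)\}$ is the model started at $x$. The first lemma carries the idea of the proof, and the other two are standard.

\begin{lemma}\label{lem:compare}
If $0\le x\le z$, then $0\le\la_t^z-\la_t^x\le\bar a^{\,t}(z-x)$ along every count sequence, and $Q_x\le e^{(z-x)/(1-\bar a)}Q_z$.
\end{lemma}

\begin{proof}
Both recursions read the same counts, so they are always in the same regime. Each step multiplies their difference by $a_1$ or $a_2$, which gives the first claim. For $0\le u\le v$ we have $u^y\le v^y$, that is, $p(y\mid u)\le e^{v-u}p(y\mid v)$. Hence, along any counts $y_0,\dots,y_n$,
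\[
 \prod_{t=0}^n p(y_t\mid\la_t^x)\le e^{(z-x)/(1-\bar a)}\prod_{t=0}^n p(y_t\mid\la_t^z).
\]
The two products are the probabilities of $\{Y_0=y_0,\dots,Y_n=y_n\}$ under $Q_x$ and $Q_z$. The inequality extends to all events by summation and the monotone class theorem.
\end{proof}

\begin{lemma}\label{lem:exist}
There are an invariant probability measure $\mu$ and a number $s>0$ such that $\int e^{s\la}\mu(d\la)<\infty$.
\end{lemma}

\begin{proof}
Choose $s>0$ so small that $\rho=\max\{a_1,\ a_2+(e^{sb_2}-1)/s\}<1$, and put $V(x)=e^{sx}$. Bounding the two regimes separately gives
\begin{equation}\label{eq:drift}
 \bP V(x)\le e^{s(d_1+a_1x+b_1r)}+e^{s(d_2+a_2x)}e^{x(e^{sb_2}-1)}\le C\,V(x)^\rho,
\end{equation}
with $C=e^{s(d_1+b_1r)}+e^{sd_2}$. By Jensen's inequality, $v_t=\E_0V(\la_t)$ satisfies $v_{t+1}\le Cv_t^\rho$. As $v_0=1$, it follows that $v_t\le C^{1/(1-\rho)}$ for all $t$.

Now apply Krylov--Bogolyubov averaging. The laws $\mu_n=n^{-1}\sum_{t=1}^n\bP^t(0,\cdot)$ are tight, so a subsequence converges weakly to some $\mu$, and $\mu(V)\le C^{1/(1-\rho)}$. If $g$ is bounded and continuous, so is $\bP g(x)=\sum_y g(f(x,y))\,p(y\mid x)$, because the series converges uniformly on bounded sets. Passing to the limit in $|\mu_n(\bP g)-\mu_n(g)|\le2\|g\|_\infty/n$ shows that $\mu$ is invariant.
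\end{proof}

The next lemma is the usual form of Birkhoff's theorem for a Markov chain that is not known to be ergodic; compare \citet[Section 17.1]{MeynTweedie1993}.

\begin{lemma}\label{lem:birkhoff}
Let $\mu$ be an invariant probability measure, and let $g\ge0$ be a Borel function with $\E_\mu g(\la_0,Y_0)<\infty$. There is a function $m$ with $\mu(m)=\E_\mu g(\la_0,Y_0)$ such that, for $\mu$-almost every $z$,
\[
 \frac1n\sum_{t=1}^n g(\la_t^z,Y_t)\to m(z)<\infty\qquad Q_z\text{-a.s.}
\]
\end{lemma}

\begin{proof}
Let $L=\limsup_n n^{-1}\sum_{t=1}^n g(\la_t,Y_t)$ and $m(z)=\E_zL$. When $\la_0\sim\mu$, Birkhoff's theorem shows that $L$ is almost surely a limit and has mean $\E_\mu g(\la_0,Y_0)$. Since $L$ is shift invariant, the Markov property gives $m(\la_t)=\E_\mu(L\mid\mathcal F_{t-1})$, so $\E_\mu|L-m(\la_t)|\to0$. By stationarity this expectation does not depend on $t$. Hence $L=m(\la_0)$ almost surely, and it remains to condition on $\la_0$.
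\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Let $\mu$ be any invariant probability measure. Its support is unbounded: in the stationary chain $\la_1>0$, so $Y_1$ takes every value in $\N$ with positive probability, and $\la_2\ge b_2Y_1$ when $Y_1>r$.

Put $M(u)=\int e^{u\la}\mu(d\la)$. We claim that, whenever $M(u)<\infty$,
\begin{equation}\label{eq:claim}
 \frac1n\sum_{t=1}^n e^{u\la_t^x}\to M(u)\qquad Q_x\text{-a.s., for every }x\ge0.
\end{equation}
Apply Lemma~\ref{lem:birkhoff} to $g=e^{u\la}$, and let $G$ be a set of full $\mu$-measure on which its conclusion holds. Take $z\in G$ and $0\le x\le z$. By Lemma~\ref{lem:compare}, every $Q_z$-null set is $Q_x$-null, and the ratio of the positive terms $e^{u\la_t^x}$ and $e^{u\la_t^z}$ tends to $1$. Therefore
\[
 \frac1n\sum_{t=1}^n e^{u\la_t^x}\to m(z)\qquad Q_x\text{-a.s.}
\]
The choice $x=0$ shows that $m(z)$ is the same for all $z\in G$, so it equals $\mu(m)=M(u)$. Since $G$ is unbounded, every $x$ lies below some $z\in G$. This proves Eq~\eqref{eq:claim}.

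The left side of Eq~\eqref{eq:claim} does not involve $\mu$. Taking $u\le0$, we see that all invariant probability measures have the same Laplace transform. So the measure of Lemma~\ref{lem:exist} is the only one, and its moments are finite because $M(s)<\infty$.

Fix $x$ and let $\Lambda_n=n^{-1}\sum_{t=1}^n\delta_{\la_t^x}$. Outside one $Q_x$-null set, Eq~\eqref{eq:claim} holds for $u=s$ and for all rational $u\le0$. It then holds for all $u\le0$, by monotonicity in $u$ and continuity of $M$. Thus $\Lambda_n\to\mu$ weakly, and integrating over $x$ gives stability under any initial distribution. Finally, a function $\phi$ as in part 2 has $\phi^2$ bounded by a multiple of $e^{s\la}$. Hence $\sup_n\Lambda_n(\phi^2)<\infty$ outside the same null set, and $\Lambda_n(\phi)\to\mu(\phi)$ by Eq~\eqref{eq:ui}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:joint}}

\begin{proof}
Repeat the proof of Eq~\eqref{eq:claim} with $g(\la,y)=e^{u\la+vy}$. The ratio $g(\la_t^x,Y_t)/g(\la_t^z,Y_t)$ is the same as before. So the averages of $g(\la_t^x,Y_t)$ converge $Q_x$-a.s.\ to $\pi(g)=M(u+e^v-1)$ whenever this is finite. It is finite for $u,v\le0$, which gives weak convergence of the empirical measures to $\pi$ as above. It is also finite for small $u=v>0$, which gives the moments and, by Eq~\eqref{eq:ui}, the strong law. If $(\la_0,Y_0)$ has an arbitrary distribution, condition on $\la_1$ and start at time $1$.
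\end{proof}

\subsection{Proof of Corollary~\ref{cor:transfer}}

\begin{proof}
By Lemma~\ref{lem:compare}, every event $A$ satisfies
\[
 Q_\mu(A)\ge Q_x(A)\int_{[x,\infty)}e^{-(z-x)/(1-\bar a)}\,\mu(dz).
\]
The integral is positive because the support of $\mu$ is unbounded.
\end{proof}

\end{document}
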